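# OFF-LINE LEARNING: A PRODUCT BOUND FOR RANDOM SEARCH UNDER NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A measurable function $f$ is to be minimized from noisy observations

$$Y(x)=f(x)+e(x). \tag{1}$$

One draws $K$ points independently from a search density, observes each at least $K$ times, and keeps the point with the lowest average. Suppose that $f$ has essential infimum zero under the search density, that the noise depends on the past only through $x$, and that it is uniformly generalized Gaussian or its averages have uniform Gaussian tails. Yakowitz (1992) showed that, with a budget of $M$ observations and $K$ about $\sqrt M$, the value of $f$ at the chosen point exceeds a fixed $d>0$ with probability $O(\sqrt M\exp(-\gamma\sqrt M))$ for some $\gamma>0$.

The usual proof introduces an auxiliary tolerance, estimates two kinds of failure separately, and merges their rates. We give a proof that needs none of these steps. Given the sampled points, the probability of failure is bounded by a product of independent factors, one for each point. Its expectation is $CK\rho^K$, where $\rho<1$ is an explicit integral.

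## 1 BACKGROUND AND A LEARNING ALGORITHM

### 1.1 A Motivational Problem

Yakowitz (1992) describes the tuning of a weight in a puzzle-solving heuristic. The expected running time is a step function of the weight, so derivatives give no guidance, and it can be measured only by solving randomly chosen puzzles. A natural plan is to try several weights at random, simulate each repeatedly, and adopt the apparent best. The question is how likely this plan is to return a poor weight.

The answer is Theorem 3 of that paper, its new result and the only theorem proved there. It is the subject of this note. We do not treat its Theorems 1 and 2, which are on-line results reported from other publications.

### 1.2 The Off-Line Minimization Problem

Let $f$ be a real measurable function on a Borel set $\mathcal X\subset R^q$. An observation at $x$ has the form (1). After at most $M$ observations, the learner must name one point, and only the value of $f$ at that point matters. Given a tolerance $d>0$, we say that the learner *fails* if this value exceeds $d$.

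### 1.3 Components of the Algorithm

i. A probability density $p$ on $\mathcal X$.

ii. Integers $K\ge1$ and $n_1,\dots,n_K\ge K$, fixed in advance, with $\sum_j n_j\le M$.

The design of Yakowitz (1992) has $K=n_j=\sqrt M$. To allow for rounding, we consider any $K$ between $\sqrt M-2$ and $\sqrt M$.

### 1.4 Steps of the Algorithm

1. For $j=1,\dots,K$, draw $t_j$ from $p$, independently of the past. Make $n_j$ observations at $t_j$, and call their average $m_j$.

2. Return $t_{I^*}$, where $I^*$ minimizes $m_j$. Ties may be broken in any way.

## 2 EARLIER RESULTS ON OFF-LINE LEARNING

### 2.1 The Two-Event Argument

The simplest earlier proof known to us is that of Yakowitz (1992). One chooses an auxiliary tolerance $0<\varepsilon<d$. Failure implies that either no candidate has $f(t_j)\le\varepsilon$, or some average is in error by more than $(d-\varepsilon)/2$. With $G(\varepsilon)=P[f(t_1)\le\varepsilon]$, and with the noise constants $C,c$ of (5) below, separate estimates of these two events give

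$$P[f(t_{I^*})>d]\le(1-G(\varepsilon))^K+CK\exp\{-cK(d-\varepsilon)^2/4\}. \tag{2}$$

Both terms are then dominated by one exponential. (The original uses $d/2$ as the threshold in both events. The inclusion holds with $d/3$, and the conclusion is unaffected.)

The same division is standard in the bandit literature. Chaudhuri and Kalyanakrishnan (2017) and Aziz *et al.* (2018) first draw enough arms to include a good one, and then apply a selection procedure for finitely many arms. Hwang and Park (2026) split the error into "non-inclusion" and "misidentification," and obtain a two-term bound for uniform sampling from a large finite set.

### 2.2 Other Related Work

Devroye (1976) is an early study of the consistency of random search under noise. Bubeck, Munos, and Stoltz (2011) bound the error of choosing the best average among a fixed finite set of equally sampled arms. Yakowitz, L'Ecuyer, and Vázquez-Abad (2000) give large-deviation bounds for low-dispersion designs under smoothness assumptions. Chia and Glynn (2013) derive limit laws for random search with equal replication and smooth objectives, and Zhou and Spall (2026) analyze a sequential variant. For Bernoulli observations with adaptive sampling, Gong and Sellke (2023) show that the optimal error exponent has order $M/\log^2M$. None of these results is used below.

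## 3 THE OFF-LINE THEOREM

### 3.1 Assumptions, Statement, and Proof

**Assumption 1** *Given the past and the current action $x$, the noise has a law $Q_x$ that depends only on $x$.*

**Assumption 2** *The essential infimum of $f$ with respect to $p$ is $0$.*

Write $\bar e_n(x)$ for the average of $n$ independent variables with law $Q_x$.

**Assumption 3** *One of the following holds uniformly in $x$, with positive constants:*

$$P[|\bar e_n(x)|>s]\le C_1\exp(-C_2ns^2)\quad\text{for all } n\ge1,\ s>0, \tag{3}$$

$$E\exp(u\,e(x))\le\exp(au^2)\quad\text{for all real } u. \tag{4}$$

These are conditions (13) and (16) of Yakowitz (1992); see §3.2 for the printed form of (13). Either one gives constants $C,c>0$ such that

$$P[|\bar e_n(x)|\ge s]\le C\exp(-cns^2)\quad\text{for all } x,\ n\ge1,\ s\ge0. \tag{5}$$

Under (3), take $C=\max(C_1,1)$ and $c=C_2$, and let the threshold increase to $s$. Under (4), Markov's inequality with $u=s/(2a)$ gives

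$$P[\pm\bar e_n(x)\ge s]\le\exp(-nus+nau^2)=\exp(-ns^2/(4a)),$$

so take $C=2$ and $c=1/(4a)$.

**Theorem 1** *Let Assumptions 1–3 hold, and apply the algorithm of §1.4 with $n_j\ge K$ for all $j$. For $d>0$, define*

$$w(x)=\max\{d-f(x),0\},\qquad \rho=\int_{\mathcal X}\exp\{-c\,w(x)^2/4\}\,p(x)\,dx.$$

*Then $0<\rho<1$, and*

$$P[f(t_{I^*})>d]\le CK\rho^K. \tag{6}$$

*In particular, if $\sqrt M-2\le K\le\sqrt M$, then with $\gamma=-\log\rho>0$,*

$$P[f(t_{I^*})>d]\le C\rho^{-2}\sqrt M\exp(-\gamma\sqrt M). \tag{7}$$

**Proof:** Put $W=\max_j w(t_j)$ and $D=\max_j|m_j-f(t_j)|$. On failure, every $j$ satisfies

$$d<f(t_{I^*})\le m_{I^*}+D\le m_j+D\le f(t_j)+2D,$$

and hence $W\le2D$.

Condition on $t=(t_1,\dots,t_K)$. Then $W$ is a constant and, by Assumption 1, $m_j-f(t_j)$ is an average of $n_j\ge K$ independent variables with law $Q_{t_j}$. The union bound, (5), and the inequality $KW^2\ge\sum_jw(t_j)^2$ give

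$$P[f(t_{I^*})>d\mid t]\ \le\ CK\exp\{-cKW^2/4\}\ \le\ CK\prod_{j=1}^K\exp\{-c\,w(t_j)^2/4\}. \tag{8}$$

The factors of the product are independent with mean $\rho$, so taking expectations gives (6). They lie in $(0,1]$, and by Assumption 2 they are below $1$ with positive probability. Thus $0<\rho<1$, and (7) follows from (6).

**End of Proof**

### 3.2 Relation to the Printed Statement

Inequality (7) is the conclusion of Theorem 3 of Yakowitz (1992), with explicit constants. Two details of the printed formulation need comment. Neither plays a part in the proof above.

*The schedule.* The printed rule assigns time $i$ to candidate $\mathrm{Int}(i/\sqrt M)$, which can leave the last candidate with only one observation. The original proof takes every candidate to have $\sqrt M$ observations, and we likewise let only fully sampled candidates compete. Under the printed rule, the first $\lfloor\sqrt M\rfloor-1$ candidates each receive at least $\lfloor\sqrt M\rfloor$ observations, so (7) applies to them.

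*The tail condition.* As printed, condition (13) lacks the factor $n$ in the exponent of (3). The paper's own inequality (22) shows that this factor is intended. For mean-zero noise, however, the theorem also holds under the printed condition, because its case $n=1$ implies (4).

For completeness, here is the standard verification (compare Vershynin 2018, §2.5). Let $b=C_2/2$. Integrating the tail gives $E\exp(be^2)\le1+C_1$, where $e=e(x)$. Now use

$$\exp(z)\le1+z+\tfrac12z^2\exp|z|,\qquad |ue|\le\frac{u^2}{2b}+\frac{be^2}{2},\qquad e^2\le\frac2b\exp(be^2/2).$$

Since $Ee=0$, these yield

$$E\exp(ue)\le1+(1+C_1)\frac{u^2}{b}\exp\Big(\frac{u^2}{2b}\Big)\le\exp\Big(\frac{(2C_1+3)u^2}{C_2}\Big).$$

### 3.3 Remarks on the Proof and the Rate

The argument behind (2) is already short, and ours shares with it the comparison of averages and the union bound. The saving lies in the rest. The auxiliary tolerance, the division into two events, the estimate for missing every good point, and the merging of two rates are all replaced by one observation: a maximum is at least an average. A draw with no good candidate requires no separate treatment, since then $W=0$ and (8) still holds. The square-root design also enters at one identifiable place. Having $K$ observations per candidate supplies the factor $K$ that lets $KW^2$ dominate a sum of $K$ terms.

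We do not claim that $\gamma$ is the best exponent, and optimizing (2) over $\varepsilon$ may give a larger one. That refinement can still be recovered from the first inequality in (8), because $W\ge d-\varepsilon$ outside an event of probability $(1-G(\varepsilon))^K$.

The order $\sqrt M$ of the exponent cannot be improved for this design when $P[f(t_1)>d]>0$. The learner fails whenever all candidates have values above $d$, and this happens with probability $P[f(t_1)>d]^K$.

## ACKNOWLEDGMENTS

The algorithm and the rate are due to Yakowitz (1992), and the comparison of averages and the union bound are taken from his proof. The derivation of (5) from (4) is the method of Chernoff (1952). Bounding a minimum by a geometric mean so that an expectation factors, as in (8), is familiar from the Bhattacharyya and Chernoff bounds in hypothesis testing. The contribution here is to apply that device across the sampled candidates. We know of no earlier proof of the off-line theorem that does so.
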